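# Pivotal prediction intervals for linear regression with misspecified noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the pivotal prediction intervals for linear regression when they are computed from the wrong noise distribution. No symmetric unimodal model is on the safe side: at each significance level $\epsilon$, any mistake in the shape of the noise makes the intervals undercover for some instances. However, the Laplace intervals err with probability at most $2\epsilon^c$, with an absolute constant $c>0$, for all symmetric log-concave noise distributions, all instances, and all dimensions. Among symmetric log-concave models, a bound of this form holds exactly for those with a bounded score.

## 1. Introduction

Suppose that labels follow a linear regression model whose IID noise has a density $q$ known up to scale. Building on Fisher [6], McCullagh et al. [11] constructed the *symmetric pivotal interval predictor* (SPIP), whose error probability equals the significance level $\epsilon$ whatever the instances. For a user unsure about the noise they suggest the Laplace distribution or the t-distribution on 4 degrees of freedom as a cautious choice. In their experiments the Laplace SPIP at level 5% errs on only 1–2% of Gaussian examples. We ask how much of the SPIP's validity for arbitrary instances survives when $q$ is wrong. In particular, is any noise distribution really safer than another?

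Finite-sample studies of robustness have concentrated on Student's interval (see, e.g., [5] and [3]). The configural approach changes the procedure, by combining several noise distributions [12] or estimating one [7]. The SPIP is also a Bayesian procedure, and in fixed dimension the asymptotic coverage of misspecified Bayesian procedures is well understood ([8]; see [17] for the Laplace likelihood). In growing dimension, Yano and Kato [18] bound coverage errors for the Gaussian likelihood. Barbier et al. [2] find the limiting mean square error for smooth log-concave likelihoods with Gaussian instances and noise. We know of no earlier coverage bound for a misspecified non-Gaussian likelihood that is uniform over the instances and their dimension.

In Section 3 we show that the SPIP is conservative for all instances only if its noise distribution is correct up to scale. For example, the Laplace SPIP at level 5% can err with probability close to 11.8% on Gaussian data, even with one-dimensional instances and a large training set. Our main result (Section 4) limits the damage. If $q$ is symmetric and log-concave with a bounded score, the error probability is at most $2\epsilon^c$ for a wide class of true noise distributions, with no restriction on the instances or on the ratio of dimension to sample size. The score has to be bounded for this to hold, and $c$ cannot be 1. Section 5 gives consequences for conditional coverage, on-line prediction, and Bayesian median regression.

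## 2. The worst-case error probability

A *design* consists of integers $N>K\ge1$ and instances $\mathbf x_1,\dots,\mathbf x_{N+1}\in\mathbb R^K$ such that the matrix $\mathbf X$ with rows $\mathbf x_1',\dots,\mathbf x_N'$ has rank $K$. We set $d:=N-K$. The labels are
$$y_n=\beta'\mathbf x_n+\sigma\xi_n,$$
where the $\xi_n$ are IID with the *true* density $p$ and distribution $P$. The first $N$ examples form the training set.

The predictor uses an *assumed* density $q$, which is always even, bounded, and non-increasing on $[0,\infty)$. Let $F$ be its distribution function, $\rho:=-\log q$, and $\psi:=\rho'$. We say that $q$ has a *bounded score* if $\rho$ is finite and Lipschitz. The variables $\zeta_1,\zeta_2,\dots$ are IID with density $q$.

The SPIP normalizes all labels by subtracting the least squares fit to the training set and dividing by its residual scale. The normalized training labels are called the *configuration*. The prediction interval is the equal-tailed interval for the normalized test label given the configuration, computed under $q$ and transformed back. Its errors are invariant under the maps $y_n\mapsto by_n+a'\mathbf x_n$, where $a\in\mathbb R^K$ and $b>0$, so we take $\beta=0$ and $\sigma=1$.

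We write $\operatorname{Err}(q,p,\epsilon)$ for the supremum, over all designs, of the error probability at level $\epsilon\in(0,1)$. It does not change when $p$ or $q$ is rescaled.

For $y\in\mathbb R^{N+1}$ put $r_n:=by_n+a'\mathbf x_n$ and
$$\pi_y(da,db):=\frac{b^{d-1}}{Z(y)}\prod_{n=1}^Nq(r_n)\,da\,db,\qquad U(y):=\int F(r_{N+1})\,d\pi_y, \tag{1}$$
where $Z(y)$, finite for almost all $y$, is the normalizing constant.

**Lemma 1.** *Almost surely, the SPIP errs if and only if $U(y)\notin[\epsilon/2,1-\epsilon/2]$. The function $U$ is invariant, $U(-y)=1-U(y)$, and $U(\zeta)$ is uniform on $[0,1]$.*

*Proof.* Invariance and symmetry follow by linear changes of the variables $(a,b)$. If $y$ is normalized, $\pi_y$ is the conditional distribution under $q$ of the two estimates given the configuration ([11], Lemma 3). Hence $U(y)$ is the conditional distribution function of the normalized test label at $y_{N+1}$. It is continuous, and it is strictly increasing because $q$ is positive near 0. □

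**Remark 1.** In [11] it is assumed that $d\ge2$. For $d=1$ the configuration takes two values and the derivation is unchanged. The substitution $b=1/\sigma$, $a=-\beta/\sigma$ turns $\pi_y$ into the posterior for the prior $d\beta\,d\sigma/\sigma$.

**Lemma 2.** *Let $u,v\in\mathbb R^N$ be linearly independent, and let $I$ be the interval between the $\epsilon/2$ and $1-\epsilon/2$ quantiles of $v'\zeta/u'\zeta$. Then $\mathbb P(v'\xi/u'\xi\notin I)\le\operatorname{Err}(q,p,\epsilon)$.*

*Proof.* Let $\mathbf X$ have column space $u^\perp$, and let $\mathbf x_{N+1}:=-\mathbf X'v/t$ with $t>0$. Write $\mathbf y$ for the training labels. The ratio $R_t:=(v'\mathbf y+ty_{N+1})/u'\mathbf y$ is invariant. The configuration records only the sign of $u'\mathbf y$, which by symmetry is independent of $R_t$ under $q$. So the SPIP errs exactly when $R_t$ is outside its equal-tailed interval under $q$.

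As $t\to0$, this interval tends to $I$, because the distribution function of $v'\zeta/u'\zeta$ is continuous and strictly increasing. Since $v'\xi/u'\xi$ has no atoms, the error probabilities converge to $\mathbb P(v'\xi/u'\xi\notin I)$. □

## 3. No noise distribution is on the safe side

The following result needs no assumption on $p$ and uses a single significance level.

**Theorem 1.** *If $\operatorname{Err}(q,p,\epsilon)\le\epsilon$ for some $\epsilon\in(0,1)$, then $p$ is a rescaling of $q$.*

*Proof.* Fix $N\ge3$. For non-zero $u,v\in\mathbb R^N$ define the continuous functions
$$\omega_p(u,v):=\mathbb P\big((u'\xi)(v'\xi)<0\big),\qquad \omega_q(u,v):=\mathbb P\big((u'\zeta)(v'\zeta)<0\big).$$
We show that these two distances between directions share the value $\epsilon$, and then that they coincide. (The second step is analogous to the Beckman–Quarles theorem [4].)

*Averaging over designs.* Fix a plane through the origin. Almost surely it contains exactly one line $\ell(\xi)$ orthogonal to $\xi$. Parameterize the lines in the plane by $\mathbb R/\mathbb Z$ so that $\ell(\zeta)$ is uniform.

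If $u,v$ span the plane, $\ell(\xi)$ is spanned by $v-(v'\xi/u'\xi)u$. The event in Lemma 2 therefore says that $\ell(\xi)$ lies in the arc of length $\epsilon$ centred at the line $\mathbb Ru$. Thus every arc of length $\epsilon$ has probability at most $\epsilon$. This probability is continuous in the centre and has average $\epsilon$, so it always equals $\epsilon$. Finally, $(u'\xi)(v'\xi)<0$ means that $\ell(\xi)$ belongs to the arc of lines crossing the segment from $u$ to $v$. Hence
$$\omega_q(u,v)=\epsilon\ \Longrightarrow\ \omega_p(u,v)=\epsilon. \tag{2}$$

*From one distance to all.* Fix a three-dimensional subspace with unit sphere $S^2$. Let $f_p$ and $f_q$ be the symmetrized densities on $S^2$ of the directions of the projections of $\xi$ and $\zeta$. Note that $f_q>0$. Formulas without subscripts apply to both $p$ and $q$.

Let $S_v$ be the great circle orthogonal to $v$. For an orthonormal pair $(v,w)$ put $v_t:=v\cos t+w\sin t$ and $w_t:=w\cos t-v\sin t$. The circles $S_{v_s}$, $0<s<t$, sweep the region where $v'z$ and $v_t'z$ differ in sign, with area element $|w_s'z|\,dz\,ds$. Therefore
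$$\omega(u,v_t)-\omega(u,v)=-\int_0^t\int_{S_{v_s}}\operatorname{sgn}(u'z)\,(w_s'z)f(z)\,dz\,ds.$$
Identify these circles by rotation. The restriction of $(w_s'z)f(z)$ to $S_{v_s}$ is then an integrable $L^1$-valued function of $s$. For almost every pair $(v,w)$, the point $s=0$ is its Lebesgue point and $f$ is integrable on $S_v$. For such a pair, if $t\downarrow0$ and $u_t\to u\ne\pm v$ in $S^2$,
$$\frac{\omega(u_t,v_t)-\omega(u_t,v)}{t}\to-w'\nabla M(u),\qquad M(u):=\int_{S_v}|u'z|f(z)\,dz. \tag{3}$$

The function $\omega_q(\cdot,v)$ increases strictly from 0 to 1 along each meridian from $v$ to $-v$, so its level set at $\epsilon$ is a closed curve. This curve meets the great circle through $v$ and $w$ at two points, where for small $t$ the function $\omega_q(\cdot,v_t)$ equals $\epsilon\mp\omega_q(v,v_t)$. Hence some $u_t$ satisfies $\omega_q(u_t,v)=\omega_q(u_t,v_t)=\epsilon$. By (2) the same holds for $\omega_p$.

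Take a limit point of $u_t$, which differs from $\pm v$, and project it onto $v^\perp$. By (3) we obtain a non-zero $u\in v^\perp$ for which both $\nabla M_p(u)$ and $\nabla M_q(u)$ are orthogonal to $w$.

For almost every $v$ this holds for a dense set of $w$. On the plane $v^\perp$ both functions $M$ are continuously differentiable away from 0, and $M_q$ is a strictly convex norm. The direction of $\nabla M_q(u)$ thus depends homeomorphically on the direction of $u$. So the two gradients are parallel for a dense set of $u$, and hence for all $u\neq 0$. Euler's identity gives $\nabla M_p=(M_p/M_q)\nabla M_q$, that is, $M_p/M_q$ is constant.

In the angular coordinate $M+M''=4f(\cdot+\pi/2)$ as distributions. Consequently $f_p/f_q$ is almost everywhere constant on almost every great circle. It therefore takes the same value at almost all pairs of points, and $f_p=f_q$.

*Identifying the noise.* We now know that $v'\xi/\xi_1$ and $v'\zeta/\zeta_1$ have the same distribution for all $N$ and $v$. By the Cramér–Wold theorem, so do the sequences $(\xi_n/\xi_1)_{n\ge2}$ and $(\zeta_n/\zeta_1)_{n\ge2}$. The empirical distribution of the second converges almost surely to a rescaling of $q$. That of the first converges to a rescaling of $p$ or of its reflection. Since $q$ is even, the claim follows. □

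### Gaussian data

The designs in this proof have $d=1$. For Gaussian data the failure also occurs with $K=1$ and arbitrarily large $N$. Let $G$ be a standard Gaussian variable and $\Phi$ its distribution function.

**Proposition 1.** *Suppose that $q$ has a bounded score of bounded variation and that $x\psi(x)$ is non-decreasing on $(0,\infty)$. Let $b_*>0$ be the unique solution of $\mathbb E[bG\psi(bG)]=1$, and let $\tau$ be the correlation between $G$ and $\psi(b_*G)$. Then $0<\tau<1$. If $\mathbf x_1=\dots=\mathbf x_N=1$ and $\mathbf x_{N+1}\to\infty$ fast enough as $N\to\infty$, the error probability on Gaussian data tends to*
$$2\Phi\big(\tau\,\Phi^{-1}(\epsilon/2)\big)>\epsilon. \tag{4}$$

This is an instance of the sandwich phenomenon of [8], and we prove it in Appendix A. It covers all t-distributions and all log-concave $q$ with a bounded score.

The number $\tau^2$ is the Gaussian efficiency of the corresponding robust estimator of location. The intervals are thus too short by exactly the factor by which robustness inflates the standard error. For the Laplace distribution $\tau^2=2/\pi$, and the nominal levels 5% and 1% become 11.8% and 4.0%.

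## 4. Validity up to a power

For $\lambda\ge1$, let $\mathcal P_\lambda$ be the scale-invariant class of bounded even densities satisfying
$$2\|p\|_\infty\,P\big((x,\infty)\big)\le\lambda p(x)\quad\text{for almost all }x\ge0.$$
Every even log-concave density is in $\mathcal P_1$, since its hazard rate is non-decreasing. Every finite mixture of such densities, such as a scale-contaminated Gaussian, is in some $\mathcal P_\lambda$.

Until the end of the proof of Theorem 2 we assume that $p\in\mathcal P_\lambda$ and that $q$ is log-concave with a bounded score. The letter $C$ denotes positive constants depending only on $q$ and $\lambda$. Put $\kappa(t):=\min(t^2,|t|)$, and $\kappa(u):=\sum_n\kappa(u_n)$ for vectors.

Rescale $q$ so that $\rho$ is 1-Lipschitz, which forces $q\le1/2$. Rescale $p$ so that $\|p\|_\infty=1/2$. Let $\Lambda$ be the distribution with density $e^{-|u|}/2$, and let $S$ be the increasing map taking $\Lambda$ to $P$. For $x\ge0$ inside the support we have $S^{-1}(x)=-\log\big(2P((x,\infty))\big)$. So $S$ is odd and $\lambda$-Lipschitz, and $\mathbb E\xi_n^2\le2\lambda^2$.

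For a convex 1-Lipschitz function $\phi$, the measure $\phi''$ has mass at most 2 and
$$\phi(r+t)+\phi(r-t)-2\phi(r)=\int\big(|t|-|r-s|\big)_+\,\phi''(ds). \tag{5}$$

The plan is to move a typical noise vector into the error region at a small cost, and to show that $\log U$ cannot fall much during the move. The first lemma below controls the denominator of $U$, and the second its numerator.

### A seminorm on residuals

Let $W\subset\mathbb R^{N+1}$ be a subspace of dimension $D\in\{1,\dots,N\}$, with orthogonal projection $\Pi$. Let $q_W$ be the density of $\Pi\zeta$, and set
$$H(u):=-\log q_W(\Pi u),\qquad \|u\|_W:=\Big(D\int_0^\infty b^{D-1}e^{-H(bu)}\,db\Big)^{-1/D}.$$
We use three known facts.

- Marginals of log-concave densities are log-concave (Prékopa [13]). So $H$ is convex; it is also even and finite.
- For an even log-concave density $f$ on $\mathbb R^D$, the function $u\mapsto(\int_0^\infty b^{D-1}f(bu)\,db)^{-1/D}$ is a norm (Ball [1]). So $\|\cdot\|_W$ is a seminorm with kernel $W^\perp$.
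- If independent coordinates have densities at most $m$, every $D$-dimensional orthogonal projection has density at most $(\sqrt2\,m)^D$ ([9], Theorem 1.1). So $\Pi\xi$ and $\Pi\zeta$ have densities at most 1.

Let $\gamma:=\frac12\log(2\pi e\,\mathbb E\zeta_1^2)$.

**Lemma 3.** *For all $u\in\mathbb R^{N+1}$,*
$$D\log\|u\|_W\le H(u)\le\gamma D+\kappa(u), \tag{6}$$
$$\|u\|_W\le e^{\gamma+1}\max\big(\sqrt{\kappa(u)/D},\ \kappa(u)/D\big). \tag{7}$$
*If a Borel set $E$ is invariant under positive scaling and under translation by $W^\perp$, then for all $R>0$*
$$\mathbb P(\xi\in E,\ \|\xi\|_W\le R)\le R^D\,\mathbb P(\zeta\in E). \tag{8}$$

*Proof.* Since $H(bu)\le H(u)$ for $b\in[0,1]$, we have $\|u\|_W^{-D}\ge e^{-H(u)}$. This is the left half of (6).

By Jensen's inequality, $H(u)\le\mathbb EH(u+\zeta)$. This expectation is the entropy of $q_W$ plus the Kullback–Leibler divergence of the law of $\Pi(u+\zeta)$ from that of $\Pi\zeta$. The entropy is at most the Gaussian value $\gamma D$. Projection does not increase divergence, so the second term is at most
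$$\sum_n\mathbb E[\rho(\zeta_n+u_n)-\rho(\zeta_n)]=\frac12\sum_n\int\mathbb E\big(|u_n|-|\zeta_n-s|\big)_+\,\rho''(ds)\le\kappa(u).$$
Here we used symmetry, (5), and $q\le1/2$.

For (7), let $1/t$ be the maximum on its right-hand side. Then $\kappa(tu)\le\max(t,t^2)\kappa(u)\le D$, and we apply (6) to $tu$.

In polar coordinates, the volume of $\{u\in E\cap W:\|u\|_W\le R\}$ is $R^D\int_{E\cap W}q_W$. Since $\Pi\xi$ has density at most 1, (8) follows. □

### A coupling

The bound on the first term in the next lemma is essentially Talagrand's transportation inequality for the exponential distribution [15], and the proof starts as his does. The second term lets us handle corners of $\rho$, as in the Laplace case. Set $J_j:=S([j,j+1])$ for $j\in\mathbb Z$. These intervals have length at most $\lambda$.

**Lemma 4.** *Let $g$ be a probability density with respect to $P$, with $g$ and $1/g$ bounded, and let $k:=\int g\log g\,dP$. If $t\mapsto t+h(t)$ is the increasing map taking $P$ to $gP$, then*
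$$\int\kappa(h)\,dP+\sum_j\sup_{w\in\mathbb R}\int_{J_j}\big(|h(t)|-|t-w|\big)_+\,P(dt)\le Ck.$$

*Proof.* Let $T(u)=u+h_0(u)$ be the increasing map taking $\Lambda$ to $(g\circ S)\Lambda$, so that $h(S(u))=S(T(u))-S(u)$. The bounds on $g$ make $h_0$ bounded and $T$ bi-Lipschitz. A change of variables, the inequality $|u+h_0|-|u|\ge h_0\operatorname{sgn}u$, and integration by parts give
$$k=\int\big[|u+h_0|-|u|-\log(1+h_0')\big]d\Lambda\ge\int\big[h_0'-\log(1+h_0')\big]d\Lambda\ge\frac14\int\kappa(h_0')\,d\Lambda.$$
Let $t_0:=|h_0(0)|$. One half-line with endpoint $T(0)$ has mass $1/2$ under $(g\circ S)\Lambda$ and mass $e^{-t_0}/2$ under $\Lambda$. Hence $k\ge\frac12\big(t_0-\log(2-e^{-t_0})\big)\ge\kappa(t_0)/C$.

Put $f:=\kappa(h_0)$, $m_j:=\sup_{[j,j+1]}|h_0|$, and $\Sigma:=\sum_je^{-|j|}\kappa(m_j)<\infty$. Bounding $f$ by $f(0)$ plus the integral of $|f'|$ from 0, we get $\Sigma\le Cf(0)+C\int|f'|\,d\Lambda$. For every $\eta\in(0,1]$,
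$$|f'|\le2\min(|h_0|,1)\,|h_0'|\le2\eta f+2\kappa(h_0')/\eta.$$
Since $\int f\,d\Lambda\le C\Sigma$, a small enough $\eta$ yields $\Sigma\le Ck$. On $J_j$ we have $|h|\le\lambda m_j$, which bounds the first term of the lemma.

For the second term fix $j$ and $w$. If a point $s$ lies between $t\in J_j$ and $t+h(t)$, then $|S^{-1}(t)-S^{-1}(s)|\le m_j$. For a given $s$, such $t$ therefore have $P$-measure at most $Ce^{-|j|}\min(m_j,1)$.

If $m/2<|h(t)|\le m$ and $|t-w|<|h(t)|$, one of the nine points $w+im/2$, $|i|\le4$, lies between $t$ and $t+h(t)$. These $t$ contribute at most $Cme^{-|j|}\min(m_j,1)$ to the integral. Summing over $m=\lambda m_j,\lambda m_j/2,\dots$ bounds the integral by $Ce^{-|j|}\kappa(m_j)$. It remains to sum over $j$. □

### The bound

**Theorem 2.** *Let $q$ be even and log-concave with a bounded score, and let $\lambda\ge1$. There is $c=c(q,\lambda)>0$ such that*
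$$\operatorname{Err}(q,p,\epsilon)\le2\epsilon^c\qquad\text{for all }p\in\mathcal P_\lambda\text{ and }\epsilon\in(0,1).$$

*Proof.* Fix a design. Let $E:=\{U<\epsilon/2\}$ and $\mathbb P(\xi\in E)=e^{-L}$, where we may assume $L<\infty$. By symmetry the error probability is $2e^{-L}$, so $L\ge\log2$. Symmetry also gives $\mathbb P(U(\xi)\ge1/2)\ge1/2$. We must show that $\log(1/\epsilon)\le CL$.

*Moving the noise.* Following Marton's method [10], we couple $\xi$ with a vector that usually lies in $E$. Let $\nu$ have density $0.99e^L\mathbb I_E+0.01\le e^L$ with respect to $P^{N+1}$. Transport $P^{N+1}$ to $\nu$ one coordinate at a time, using the increasing maps onto the successive conditional distributions of $\nu$. We obtain a vector $h=h(\xi)$ such that $\xi+h\sim\nu$ and $h_n$ depends only on $\xi_1,\dots,\xi_n$.

As a function of $\xi_n$, the coordinate $h_n$ satisfies Lemma 4 with some $k_n=k_n(\xi_1,\dots,\xi_{n-1})$. By the chain rule, $\sum_n\mathbb Ek_n$ is the divergence of $\nu$ from $P^{N+1}$. Hence
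$$\mathbb P(\xi+h\in E)\ge0.99,\qquad\sum_n\mathbb Ek_n\le L,\qquad\mathbb E\kappa(h)\le CL. \tag{9}$$

*A bound for small $d$.* Let $W$ be the orthogonal complement of $\{(a'\mathbf x_n)_{n\le N+1}:a\in\mathbb R^K\}$, so that $D=d+1$. We have $\|\xi\|_W=\|\Pi\xi\|_W$ and $\mathbb E\kappa(\Pi\xi)\le2\lambda^2D$. By (7), (9), and Markov's inequality, with probability at least $1/2$ the vector $\xi+h$ lies in $E$ and has seminorm at most $R:=C(1+L/D)$.

By Lemma 1, (8) applies to $E$ and $\mathbb P(\zeta\in E)=\epsilon/2$. Since $\nu\le e^LP^{N+1}$, we get $1/2\le e^LR^D\epsilon/2$, and so
$$\log(1/\epsilon)\le2L+Cd.$$
It remains to treat the case $L\le c_1d$, where we are free to choose the constant $c_1>0$.

*Truncating the scale.* From now on $W$ is the $d$-dimensional space of training residuals, embedded in $\mathbb R^{N+1}$ with last coordinate 0, and $\|\cdot\|:=\|\cdot\|_W$. Integrating over $a$ in (1) shows that $Z(y)$ is proportional to $\|y\|^{-d}$. It also shows that the density of $b$ under $\pi_y$ is proportional to $b^{d-1}e^{-H(by)}$.

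Set $B:=300e^{\gamma+1}$ and suppose $\|y\|>0.01$. By (6), $H(By/3)\ge(\gamma+1)d\ge H(0)+d$. By convexity, $b\mapsto H(by)$ has slope at least $3d/B$ on $[B/3,\infty)$. The log-density of $b$ has slope at most $-3/B$ there, whence
$$\pi_y(b>B)\le e^{-2}<1/4. \tag{10}$$

*The cost of the move.* Let $\rho_n:=\rho$ for $n\le N$ and $\rho_{N+1}:=-\log F$. The last function is also convex and 1-Lipschitz, because $F$ is log-concave and $F(x)\ge\int_0^\infty q(x)e^{-t}dt=q(x)$. With $y=\xi$, define
$$\Delta_n:=\int_{b\le B}\big[\rho_n(r_n+bh_n)+\rho_n(r_n-bh_n)-2\rho_n(r_n)\big]\,d\pi_y,\qquad\Delta:=\sum_{n=1}^{N+1}\Delta_n.$$

Fix $n$ and all coordinates of $\xi$ except $t:=\xi_n$. Let $\mu_t$ be $\pi_y$ conditioned on $b\le B$, and choose points $t_j\in J_j$. As $t$ ranges over $J_j$, the factor $q(bt+a'\mathbf x_n)$ changes by a factor of at most $e^{\lambda B}$ when $b\le B$. Hence $\mu_t\le e^{2\lambda B}\mu_{t_j}$ for $t\in J_j$. For such $t$, (5) gives
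$$\Delta_n\le Be^{2\lambda B}\iint\big(|h_n(t)|-|t-w|\big)_+\,\rho_n''(ds)\,\mu_{t_j}(da,db),\qquad w:=\frac{s-a'\mathbf x_n}{b}.$$
Neither $w$ nor the two measures depend on $t\in J_j$. Integrating over $t$ and applying Lemma 4, we bound the conditional mean of $\Delta_n$ by $Ck_n$. By (9), $\mathbb E\Delta\le CL$.

*Comparing three points.* By (8) with $E$ replaced by the whole space, $\mathbb P(\|\xi\|\le0.01)\le0.01$. Markov's inequality now provides a realization $y$ of $\xi$ such that
$$U(y)\ge1/2,\quad y+h\in E,\quad\|y\|>0.01,\quad\kappa(h)\le CL,\quad\Delta\le CL.$$
Indeed, the first condition has probability at least $1/2$, and each of the others at least $0.99$. Set
$$A(y):=\int_{b\le B}b^{d-1}\exp\Big(-\sum_{n=1}^{N+1}\rho_n(r_n)\Big)\,da\,db.$$
We always have $A\le UZ$, and at our point $A(y)\ge Z(y)/4$ by (10). The probability measure proportional to the integrand of $A(y)$ is therefore at most $4\pi_y$. Applying Jensen's inequality for this measure to $A(y+h)/A(y)$ and $A(y-h)/A(y)$, we find
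$$A(y+h)A(y-h)\ge A(y)^2e^{-4\Delta}\ge\frac{Z(y)^2e^{-4\Delta}}{16}. \tag{11}$$

If $c_1$ is small enough, (7) gives $\|h\|^2/\|y\|^2\le CL/d\le1/2$. A supporting functional of the seminorm at $y$ shows that $\|y\pm h\|\ge\|y\|\pm\alpha$ for some $\alpha$ with $|\alpha|\le\|h\|$. Thus
$$\frac{Z(y)^2}{Z(y+h)Z(y-h)}\ge\Big(1-\frac{\|h\|^2}{\|y\|^2}\Big)^d\ge e^{-CL}. \tag{12}$$
Since $U\le1$, (11) and (12) imply
$$\epsilon/2>U(y+h)\ge U(y+h)U(y-h)\ge e^{-CL}/16.$$
As $L\ge\log2$, this gives $\log(1/\epsilon)\le CL$. □

**Remark 2.** The limit (4) is $\epsilon^{\tau^2+o(1)}$ as $\epsilon\to0$. So $c\le\tau^2<1$ for every $q$ in Theorem 2, and $c\le2/\pi$ for the Laplace SPIP.

### The role of the score

The following converse applies, in particular, to the classical Gaussian prediction intervals.

**Proposition 2.** *Suppose that $q$ is even and log-concave but does not have a bounded score, and that $p$ is the Laplace density. Then $\operatorname{Err}(q,p,\epsilon)=\epsilon^{o(1)}$ as $\epsilon\to0$.*

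*Proof.* Rescale both densities to unit variance, and let $z$ be the $1-\epsilon/2$ quantile of $q$. Divide $N=md$ training examples into $d$ blocks of size $m$. Let the columns of $\mathbf X$ span the vectors with zero sum in each block, and let $\mathbf x_{N+1}=0$.

Let $\mathbf s\in\mathbb R^d$ be the vector of block sums of the labels divided by $\sqrt m$. The configuration is equivalent to the direction of $\mathbf s$. The SPIP covers $y_{N+1}$ when $|y_{N+1}|\sqrt d/|\mathbf s|\le\theta$, where $\theta$ is a function of this direction. Under $q$,
$$\mathbb P\Big(\frac{|y_{N+1}|\sqrt d}{|\mathbf s|}>2z\ \Big|\ \frac{\mathbf s}{|\mathbf s|}\Big)\le\mathbb P(|\zeta_1|>3z/2)+\mathbb P\Big(|\mathbf s|<\tfrac34\sqrt d\ \Big|\ \frac{\mathbf s}{|\mathbf s|}\Big).$$
The first term on the right is less than $\epsilon$. Let $m\to\infty$ and then $d\to\infty$. Then $|\mathbf s|/\sqrt d\to1$ in probability, and so $\mathbb P(\theta\le2z)\to1$.

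For IID variables with a density and finite variance, the central limit theorem holds in total variation [14]. Both conclusions therefore hold under $p$ as well, and
$$\operatorname{Err}(q,p,\epsilon)\ge\mathbb P(|\xi_1|>3z)=e^{-3\sqrt2\,z}.$$
Since $\rho$ is convex and not Lipschitz, $\rho(x)/x\to\infty$ as $x\to\infty$. Hence $z=o(\log(1/\epsilon))$. □

A bounded score alone is not sufficient, as the next result shows for the Cauchy distribution.

**Proposition 3.** *If $q$ has infinite variance and $p$ is even with finite variance, then $\operatorname{Err}(q,p,\epsilon)=1$ for every $\epsilon\in(0,1)$.*

*Proof.* Apply Lemma 2 with $v=(1,0,\dots,0)$ and $u=m^{-1/2}(0,1,\dots,1)$ in $\mathbb R^{m+1}$. By Fatou's lemma, $m\,\mathbb E[1-\cos(t\zeta_1/\sqrt m)]\to\infty$ for $t\ne0$. The characteristic function of $u'\zeta$ thus tends to 0 away from the origin, and $|u'\zeta|\to\infty$ in probability. So $I$ shrinks to $\{0\}$, whereas $v'\xi/u'\xi$ has an atomless limit distribution. □

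## 5. Implications for conditional and on-line prediction

Theorem 2 holds for every design, and so also for random instances independent of the noise, provided $\mathbf X$ has full rank. By Markov's inequality, the conditional error probability given the configuration, or given the whole training set, exceeds $\epsilon^{c/2}$ with probability at most $2\epsilon^{c/2}$.

In the on-line mode, starting once $\mathbf X$ has full rank and $N>K$, the expected frequency of errors is at most $2\epsilon^c$ for any sequence of instances. If the level at step $n$ is $n^{-2/c}$, the Borel–Cantelli lemma shows that almost surely only finitely many errors are made. We do not claim that the errors remain independent, as they are under the correct model.

The theorem also covers estimation. Take $\mathbf x_{N+1}=t\mathbf x$ with $\mathbf x\ne0$ and let $t\to\infty$. Then $U(y)\to\pi_y(a'\mathbf x>0)$, the posterior probability that $\beta'\mathbf x$ is below its true value. By Fatou's lemma, the equal-tailed credible interval for $\beta'\mathbf x$ under the prior $d\beta\,d\sigma/\sigma$ misses the true value with probability at most $2\epsilon^c$. For Laplace $q$ this is a finite-sample frequentist guarantee for Bayesian median regression in every dimension $K<N$.

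The exponent produced by our proof is far too small to be used for adjusting significance levels in practice, and we do not know the best one. We also do not know whether Theorem 2 extends to the t-distribution on 4 degrees of freedom, which has finite variance but is not log-concave.

## A. The limit for Gaussian data

*Proof of Proposition 1.* Let the $\xi_n$ be standard Gaussian and write $\theta=(a,b)$. The density of $\pi_\xi$ is proportional to $b^{-2}e^{NQ_N(\theta)}$, where
$$Q_N(\theta):=\log b-\frac1N\sum_{n=1}^N\rho(a+b\xi_n),\qquad Q:=\mathbb EQ_N.$$
As $\mathbf x_{N+1}\to\infty$ with $N$ fixed, $U(\xi)\to\pi_\xi(a>0)$. It suffices to show that the latter converges in distribution to $\Phi(G/\tau)$.

*The maximum of $Q$.* The function $Q$ is smooth and even in $a$. It decreases strictly in $|a|$, because $\psi$ is odd, non-negative on $(0,\infty)$, and not identically zero. Put $g(x):=x\psi(x)$. Then $g(0+)=0$, and $g(\infty)>1$ since $q$ is integrable. Furthermore,
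$$b\,\partial_bQ(0,b)=1-\mathbb Eg(bG),\qquad\partial_b\mathbb Eg(bG)=b^{-1}\operatorname{Cov}(g(bG),G^2)>0.$$
So $Q$ has a unique maximum, at $\theta_*=(0,b_*)$. Its Hessian there is diagonal and negative definite, with
$$\partial_a^2Q(\theta_*)=-b_*^{-1}\mathbb E[G\psi(b_*G)]=-b_*^{-2}.$$

*Distant parameters.* Choose $\eta\in(0,1)$ and $x_0>0$ with $(1-\eta)g(x_0)>1+\eta$. For $|x|\ge x_0$ we have $\rho(x)\ge g(x_0)\log|x|-C$. Take $\delta>0$ small. By the Glivenko–Cantelli theorem, with probability tending to 1, for every $\theta$ at most $\eta N$ indices satisfy $|a+b\xi_n|\le\delta|\theta|$. On this event
$$Q_N(\theta)\le C+\min\big(\log b,\,-\eta\log(1+|\theta|)\big).$$
Outside a suitable compact subset of $\mathbb R\times(0,\infty)$, the integral of $b^{-2}e^{NQ_N}$ is therefore $O(e^{N(Q(\theta_*)-1)})$, which is negligible.

*Nearby parameters.* The variation of $\psi(a+b\,\cdot)$ does not depend on $\theta$. Integration by parts bounds $|\nabla(Q_N-Q)|$, uniformly in $\theta$, by a constant times the largest deviation of the sample means of $(1,\xi_n)\mathbb I_{\{\xi_n\le t\}}$, $t\in\mathbb R$, from their expectations. By Donsker's theorem this deviation is $O_{\mathbb P}(N^{-1/2})$. On the compact set, then,
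$$N\big(Q_N(\theta_*+s/\sqrt N)-Q_N(\theta_*)\big)\le-|s|^2/C+O_{\mathbb P}(1)\,|s|.$$
The summands of $Q_N$ are locally Lipschitz in $\theta$ with a square-integrable constant, and almost surely differentiable at $\theta_*$. By Lemma 19.31 of [16], the left-hand side equals
$$\sqrt N\,s'\nabla Q_N(\theta_*)+\tfrac12s'\nabla^2Q(\theta_*)s+o_{\mathbb P}(1)$$
uniformly for bounded $s$. Integrating over $s$, we obtain
$$\pi_\xi(a>0)=\Phi\Big(-\frac{b_*}{\sqrt N}\sum_{n=1}^N\psi(b_*\xi_n)\Big)+o_{\mathbb P}(1).$$
The argument of $\Phi$ is asymptotically Gaussian with mean 0 and variance $b_*^2\,\mathbb E\psi(b_*G)^2$. Since $\mathbb E[G\psi(b_*G)]=1/b_*$, we have $\tau>0$ and this variance is $\tau^{-2}$. Finally, $\tau<1$ because the bounded variable $\psi(b_*G)$ cannot be a non-zero multiple of $G$. □
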